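# When Does Data Repetition Transfer Across Scales? Comparison Theorems at Fixed Tokens per Parameter in Gaussian Random-Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Repetition counts for scarce data are often tuned on a small proxy with the same tokens-per-parameter ratio (TPP) as the target model. We study what such a proxy guarantees in Gaussian random-feature regression under full-batch gradient flow, in the high-dimensional limit. Apart from boundedness, the spectrum and the target function are arbitrary.

Suppose the proxy has at least two unique examples per parameter. Then a second run is at least as good, on every domain and at every repetition count, if and only if it has at least as many parameters and at least as many unique examples per parameter. Scaling at fixed TPP therefore has no double descent in this range. Below one example per parameter, it can.

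The optimal repetition count need not transfer: a count below the proxy's optimum can make the target overfit almost as much as its TPP allows. The proxy's train–validation gap does give a guarantee. On a logarithmic scale, the target's overfitting is at most half of this gap, and one half is sharp. For ridge-regularized training to convergence, a proxy trained on one domain gives the same guarantee for that domain inside a mixture.

## 1 Introduction

High-quality domain data is scarce, so pretraining recipes repeat it. The repetition count must be chosen before the large run starts, usually from small experiments.

Li et al. [1] found that the way these experiments are scaled matters. Larger models prefer fewer repetitions at a fixed data budget, but slightly more at fixed TPP. They conclude that a count that is safe for a proxy is also safe for a larger model with the same TPP. Xu et al. [2] report the same trends and also train their proxies near the target's TPP.

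The theory in [1] gives the order of growth of the optimal count for one-hot inputs with power-law frequencies. It does not compare two given runs, and it does not cover domains of unknown structure. A general comparison is not automatic, since more parameters and more data can each increase the loss [8, 9].

We prove such comparisons for Gaussian random-feature regression in the high-dimensional limit, with no power-law or source condition. The first three findings concern full-batch gradient flow on one domain.

- **TPP determines when scaling is always beneficial.** Start from at least two unique examples per parameter. Scaling up never increases the validation loss, on any domain or at any repetition count, exactly when the number of unique examples per parameter does not fall (Theorem 4.1). For ridge regression, and for the part of the loss due to label noise, the exact threshold along a fixed-TPP ladder is one example per parameter (Theorem 4.2).

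- **The proxy's train–validation gap bounds the target's overfitting.** Let the target be at least as large as the proxy, with at least as many unique examples per parameter. Its loss exceeds its best earlier value by at most the factor $\sqrt{\text{validation loss}/\text{training loss}}$, measured on the proxy at the same count (Theorem 4.3).

- **The proxy's optimal count is not a safe choice in general.** For every ratio above one example per parameter, there is a domain on which the target overfits before the proxy reaches its optimum (Theorem 4.4).

- **Single-domain proxies cover mixtures.** For ridge-regularized training to convergence, the bound for a domain survives the addition of independent web data and other repeated domains at fixed weights (Theorem 5.1).

The first finding is the hardest to prove. At fixed TPP, the extra parameters fit more noise and the extra data averages more noise away. At convergence these effects can cancel exactly, so estimates up to constants cannot decide the sign. We decide it with a maximum principle in the complex plane, and then extend the comparison from noise to arbitrary targets.

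## 2 Related Work

**Data Repetition Across Scales.** Empirical scaling laws describe repetition in a single corpus [3] and in mixtures [4]. Wang and Kanamori [5] observe that repetition counts change rank with model size when the unique data is fixed. In linear regression, [6, 7] quantify the value of extra epochs under power-law or strong convexity assumptions. Our results compare two runs uniformly over domains.

**Double Descent and Monotone Risk.** Least-squares risk can increase with model size or sample size [8, 9]. Optimally tuned ridge regression is monotone in the sample size [10, 11], and Simon et al. [12] obtain monotonicity in the number of random features as well. These are the closest results to Theorem 4.1. They retune the regularization at each size, which a proxy experiment is meant to avoid. We keep the training recipe fixed. The counterexample in Theorem 4.2 is the familiar interpolation peak.

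**Solvable Random-Feature Models.** The limiting loss of our model is known for ridge regression [13, 14] and has been derived for gradient dynamics [15, 16]. Yang et al. [17] extend the dynamical theory to multi-epoch SGD and ensembles. The relation between training and validation loss is generalized cross-validation [18], which has a version for iterative methods [19]. That overfitting makes up half of the train–validation gap of a single least-squares fit goes back to Akaike [20]. Appendix A rederives the known formulas in the form we need. Our contribution is the set of inequalities between scales.

## 3 Setup

**Domains.** We consider a sequence of problems indexed by $k\to\infty$:
$$x\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(s_j),\qquad y=\langle\theta,x\rangle+\mathcal N(0,\sigma^2).$$
The eigenvalues $s_j$ are uniformly bounded, and we assume the weak limits
$$\frac1k\sum_j\delta_{s_j}\to\mu,\qquad \sigma^2\delta_0+\sum_j s_j\theta_j^2\,\delta_{s_j}\to\gamma .$$
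A *domain* is any such pair $(\mu,\gamma)$ of nonzero finite measures, with compact supports in $(0,\infty)$ and $[0,\infty)$ respectively. We write $d$ for the total mass of $\mu$. The domain is *pure noise* if $\gamma=\sigma^2\delta_0$.

**Training.** A run of size $(N,U)$ has $\lfloor Nk\rfloor$ parameters and $n=\lfloor Uk\rfloor$ unique independent examples. Its features are $f=Sx$, where $S$ has $\lfloor Nk\rfloor$ rows and independent $\mathcal N(0,1/\lfloor Nk\rfloor)$ entries. The weights $w_t$ start at zero and follow gradient flow on
$$\frac1{2n}\sum_{i=1}^n\big(y_i-\langle w,f_i\rangle\big)^2 .$$
This is the small-step limit of the full-batch method analyzed in [1]. The time $t$ is the step size times the number of passes, and we call it the repetition count. Runs are compared at equal $t$. *Ridge regression* minimizes the same objective plus $\frac\lambda2\|w\|^2$.

**Evaluation.** Let $L_{N,U}(t)$ and $L^{\rm tr}_{N,U}(t)$ be the limits, as $k\to\infty$, of the expected validation and training mean squared errors. Both include the label noise. The *overfitting factor* and the *gap* are
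$$O_{N,U}(t)=\frac{L_{N,U}(t)}{\min_{u\le t}L_{N,U}(u)},\qquad \Gamma_{N,U}(t)=\frac{L_{N,U}(t)}{L^{\rm tr}_{N,U}(t)} .$$

In [1], the unique domain data is a fraction $\alpha$ of the token budget, so $U/N=\alpha\cdot\mathrm{TPP}$. We set $q=N/U$ and order sizes by
$$(N',U')\succeq(N,U)\quad\Longleftrightarrow\quad N'\ge N\ \text{ and }\ U'/N'\ge U/N .$$

## 4 Analysis of Transfer Across Scales

### 4.1 Validation Loss

**Theorem 4.1 (The TPP order).** *Let $U\ge2N$. The inequality*
$$L_{N',U'}(t)\le L_{N,U}(t)$$
*holds for every domain and every $t\ge0$ if and only if $(N',U')\succeq(N,U)$.*

**Findings:** Fixed TPP is the exact boundary of the scaling rules that always help. If the data grows any more slowly than the model, some domain gets worse. The comparison holds before and after the onset of overfitting. With a token counted as an example, the main experimental grid of [1] has $U/N>2.5$.

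**Theorem 4.2 (One example per parameter).** *Let $c>1$. If $U\ge N$, the validation loss at size $(cN,cU)$ is at most that at size $(N,U)$ in both of the following settings:*

1. *gradient flow, for every pure-noise domain and every $t$;*
2. *ridge regression, for every domain and every fixed $\lambda>0$.*

*If $U<N$, both statements are false.*

**Findings:** The loss is linear in $\gamma$, so the first statement covers the label-noise part of the loss on every domain. The constant 2 in Theorem 4.1 cannot be lowered below 1. For gradient flow with general targets, we leave the range $N\le U<2N$ open.

### 4.2 Overfitting

**Theorem 4.3 (Half of the proxy's gap).** *Let $(N',U')\succeq(N,U)$, with no restriction on $U/N$. For every domain and every $t\ge0$,*
$$\log O_{N',U'}(t)\le\tfrac12\log\Gamma_{N,U}(t).$$
*If $U>N$, the following also hold.*

1. *We always have $O_{N',U'}(t)\le1/(1-q)$.*
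2. *When $U'/N'=U/N$, the constant $\frac12$ cannot be reduced.*
3. *For any size with $U'/N'<U/N$, the displayed inequality fails for some domain and some $t$.*

**Findings:** Two losses measured on one small run bound the overfitting of all larger runs at the same TPP. The proof uses a quantity $G(t)$ that measures how strongly an example influences its own prediction. On every domain, $G(t)$ increases with $N$ at fixed $U$ and decreases with $N$ at fixed TPP. This parallels the reversal observed in [1].

**Theorem 4.4 (The optimal count need not transfer).** *Let $U>N$, $c>1$ and $\varepsilon>0$. There are a domain and a count $t$ with the following properties.*

1. *The proxy has not reached its optimum: $L_{N,U}(\bar t)<\min_{u\le t}L_{N,U}(u)$ for some $\bar t>t$.*
2. *The proxy has $O_{N,U}(t)\le1+\varepsilon$.*
3. *The loss $L_{cN,cU}$ attains its global minimum before $t$, and*
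$$O_{cN,cU}(t)\ge\frac{1-q/c}{1-q}-\varepsilon .$$

**Findings:** In the example, the proxy spends its capacity on signal, while the target has spare capacity for noise. For large $c$ the overfitting approaches $1/(1-q)$, the largest possible value. Within this model, the recommendation of [1] therefore needs assumptions on the domain, whereas Theorem 4.3 holds for all domains.

## 5 Additional Analysis: Several Repeated Domains

We now train a target of size $(N',U')$ to convergence on a mixture, with weight decay. The repetition count of a domain acts as its weight $e$:
$$w(e)=\arg\min_w\ \frac e{2n}\sum_{i=1}^n\big(y_i-\langle w,f_i\rangle\big)^2+\frac12\|w\|^2+\Psi(w).$$
The convex quadratic $\Psi$ collects the losses on all other data. That data may be fresh or repeated, non-Gaussian, and labeled by conflicting targets.

We assume that, given $S$, the function $\Psi$ is independent of the domain's examples. We also assume that the domain validation loss of $w(0)$ has a second moment bounded in $k$. Let $L^{\rm mix}_k(e)$ be the expected domain validation loss of $w(e)$.

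**Theorem 5.1 (Mixtures).** *Let $(N',U')\succeq(N,U)$. Let $\Gamma^{\rm ridge}(e)$ be the limiting ratio of validation to training loss for a proxy of size $(N,U)$ trained with weight $e$ and $\Psi=0$. For every such $\Psi$ and all fixed $0<e'\le e$,*
$$L_k^{\rm mix}(e)\le\sqrt{\Gamma^{\rm ridge}(e)}\;L_k^{\rm mix}(e')+o(1)\qquad(k\to\infty).$$

**Findings:** One proxy per domain bounds the harm to that domain from raising its own count, whatever fixed counts the other domains receive. The proxy must be trained on the domain alone.

Appendix B contains the proofs.

## 6 Conclusion and Future Directions

In Gaussian random-feature regression under gradient flow, a proxy at the same TPP bounds the target's overfitting through its train–validation gap. With at least two unique examples per parameter, it also bounds the target's whole validation curve. Its optimal repetition count can still be too large for the target.

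It remains open whether the constant in Theorem 4.1 is 1. Our results do not cover minibatch noise, feature learning or cross-entropy loss. The bound by half of the gap has no fitted parameters, so it can be tested directly on language models.

# Appendix

## A Limiting Loss Formulas

### A.1 Notation

Let $\mathrm{df}(\kappa)=\int\frac s{s+\kappa}\,\mu(ds)$. For $\lambda>0$, let $\kappa=\kappa(\lambda)>0$ be the unique solution with $\mathrm{df}(\kappa)<\min(N,U)$ of
$$\lambda=\kappa PQ,\qquad a=\frac{\mathrm{df}(\kappa)}N,\quad b=qa,\quad P=1-a,\quad Q=1-b. \tag{1}$$
For $\ell\ge0$, define
$$\omega=\kappa P=\frac\lambda Q,\qquad A=\frac aP,\qquad B=\frac bQ,\qquad T_\ell=\frac1{\omega+\ell},\qquad R_\ell=\frac{T_\ell}Q .$$

A dot denotes $d/d\lambda$, and $\check F$ is the inverse Laplace transform of $F$. We write $F_i=F(\lambda_i)$ and $[F]=(F_1-F_2)/(\lambda_1-\lambda_2)$. The double Laplace transform of $\check F(t_1+t_2)$ is $-[F]$.

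We use the following facts from [22, Chapters 1, 6 and 7].

- A *Stieltjes function* has the form $c_0+\int_{[0,\infty)}\frac{m(dx)}{x+\lambda}$, with $c_0\ge0$ and $m\ge0$. Equivalently, it is analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonpositive imaginary part on the upper half-plane $\mathbb C_+$.
- A *complete Bernstein function* (CBF) is $\lambda$ times a Stieltjes function. A nonzero function is a CBF exactly when its reciprocal is Stieltjes. CBFs are closed under composition.
- Every nonzero CBF $F$ satisfies $\dot F/F=\int_0^\infty(x+\lambda)^{-2}\eta(x)\,dx$ for some $0\le\eta\le1$.
- Stieltjes functions and derivatives of CBFs are *completely monotone*, meaning that they are Laplace transforms of positive measures. Sums and products of completely monotone functions are completely monotone.

### A.2 The High-Dimensional Limit

For a fresh example, let
$$L(t_1,t_2)=\lim_k\mathbb E\,(y-\langle w_{t_1},f\rangle)(y-\langle w_{t_2},f\rangle),$$
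so that $L(t)=L(t,t)$. Let $\hat L$ be its double Laplace transform.

**Lemma A.1.** *The limiting losses exist. There are finite measures $\tau$ and $\gamma_N$ on $[0,\infty)$, the latter independent of $U$, such that*
$$T:=\int\frac{\tau(dx)}{x+\lambda}=\int T_\ell\,\gamma_N(d\ell)=\frac1\omega\int\frac\kappa{\kappa+s}\,\gamma(ds), \tag{2}$$
$$L^{\rm tr}(t)=\int e^{-2xt}\tau(dx),\qquad \hat L=-\frac{[T]}{Q_1Q_2}=[\omega]\int R_{\ell,1}R_{\ell,2}\,\gamma_N(d\ell). \tag{3}$$
*Ridge regression has validation loss $\lambda^2\hat L(\lambda,\lambda)$, and its training loss is $Q^2$ times this. The functions $P,Q,\omega,\kappa$ are CBFs.*

*Proof.* We use the Marchenko–Pastur theorem in the form of [21]. Let $M=\frac1n\sum_jc_jz_jz_j^\top$, with independent $z_j\sim\mathcal N(0,I_n)$, bounded $c_j\ge0$, and $\frac1n\sum_j\delta_{c_j}$ converging to a finite measure $H$. Then almost surely
$$\tfrac1n\operatorname{tr}(M+\lambda)^{-1}\to1/\zeta,\qquad\text{where }\zeta>0\text{ solves }\lambda=\zeta\Big(1-\int\frac c{c+\zeta}H(dc)\Big).$$
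The Sherman–Morrison formula and concentration of Gaussian quadratic forms give, uniformly in $j$,
$$\tfrac1n\,\mathbb E\,z_j^\top(M+\lambda)^{-1}z_j=\frac1{\zeta+c_j}+o(1). \tag{4}$$
The corresponding cross terms vanish by sign symmetry.

*Step 1: features.* Apply this to $\Lambda=S\Sigma S^\top$ at the argument $\omega$. Here $H=\mu/N$ and $\zeta=\kappa$. So the limiting spectrum $\mu_\Lambda$ satisfies
$$\int\frac{\mu_\Lambda(d\ell)}{\ell+\omega}=\frac1\kappa,\qquad\int\frac{\ell\,\mu_\Lambda(d\ell)}{\ell+\omega}=a.$$
The norm $\|\Lambda\|$ has bounded moments and is bounded outside an event of exponentially small probability.

Given $S$, write $f=(\sqrt{\ell_j}\,g_j)_{j\ge1}$ in the eigenbasis of $\Lambda$, and write $y=\sum_{j\ge0}v_jg_j$. Here the $g_j$ are independent standard Gaussians and $\ell_0=0$. The measure $\gamma_S=\sum_jv_j^2\delta_{\ell_j}$ satisfies
$$\int\frac\omega{\omega+\ell}\,\gamma_S(d\ell)=\mathbb Ey^2-(S\Sigma\theta)^\top(\Lambda+\omega)^{-1}S\Sigma\theta .$$
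By (4), the expectation of the right side tends to $\int\frac\kappa{\kappa+s}\gamma(ds)$. Hence $\mathbb E\gamma_S$ converges weakly to a compactly supported $\gamma_N$ satisfying the last equality in (2).

*Step 2: examples.* Given $S$, the Gram matrix is $K=\frac1n\sum_j\ell_jz_jz_j^\top$ and the label vector is $Y=\sum_jv_jz_j$. Now $H=q\mu_\Lambda$ and $\zeta=\omega$. Therefore
$$\tfrac\lambda n\operatorname{tr}(K+\lambda)^{-1}\to Q,\qquad\tfrac1n\,\mathbb E\,Y^\top(K+\lambda)^{-1}Y\to\int T_\ell\,\gamma_N(d\ell).$$
Let $\tau$ be the limit of the expected spectral measure of $Y/\sqrt n$ under $K$. The training residual is $e^{-tK}Y$, which gives the formula for $L^{\rm tr}$.

The functions $Q/\lambda$ and $P/\lambda$ are the Stieltjes transforms of the limiting spectra of $K$ and of the sample covariance. So $P$, $Q$ and $\omega=\lambda/Q$ are CBFs. By Step 1, $\kappa$ is a CBF of $\omega$, and hence of $\lambda$.

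*Step 3: leaving one out.* The ridge residual vector is $\lambda(K+\lambda)^{-1}Y$. Its $i$-th entry is the leave-one-out error at example $i$ times
$$\lambda\big((K+\lambda)^{-1}\big)_{ii}=\Big(1+\tfrac1nf_i^\top\big(\tfrac1n\textstyle\sum_{j\ne i}f_jf_j^\top+\lambda\big)^{-1}f_i\Big)^{-1}.$$
By concentration of quadratic forms and a rank-one perturbation bound, each such factor differs from their average by $o(1)$ in probability. So each tends to $Q$.

The leave-one-out errors have bounded fourth moments, and they are validation errors of a run with one example fewer. Thus the expected product of the validation errors at $\lambda_1$ and $\lambda_2$ tends to $-\lambda_1\lambda_2[T]/(Q_1Q_2)$. This proves the ridge statements.

The ridge solution equals $\int_0^\infty\lambda e^{-\lambda t}w_t\,dt$, so the double Laplace transforms of the finite-$k$ losses converge to the expression in (3). Gradient flow satisfies $\|w_t-w_u\|^2\le|t-u|\,\|Y\|^2/(2n)$. The finite-$k$ losses are therefore locally equicontinuous, with at most linear growth. The Arzelà–Ascoli theorem and uniqueness of Laplace transforms finish the proof. ∎

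### A.3 Consequences

**The memory kernel.** Since $1+B=\omega/\lambda$ is Stieltjes, there is a measure $\nu$ on $(0,\infty)$ with
$$B=\frac{\omega(0+)}\lambda+\int\frac{x\,\nu(dx)}{x+\lambda},\qquad\Pi(t):=-\check B'(t)=\int x^2e^{-xt}\nu(dx).$$
The function $A=1/P-1$ is also Stieltjes. Hence $\check A$ and $\check B$ are positive mixtures of exponentials.

**The response of one direction.** Put $\rho_\ell=\check R_\ell$. Since $\lambda R_\ell=\omega/(\omega+\ell)$ is a CBF, $\rho_\ell$ is a positive mixture of exponentials, and so it is log-convex. Expanding at $\lambda=\infty$ gives $\rho_\ell(0)=1$ and $\rho_\ell'(0)=-\ell$. Consequently
$$e^{-\ell u}\rho_\ell(t-u)\le\rho_\ell(t)\le\rho_\ell(t-u)\qquad(0\le u\le t). \tag{5}$$

**The loss in the time domain.** We have $[\omega]=1+\int\frac{x^2\nu(dx)}{(x+\lambda_1)(x+\lambda_2)}$. Inverting (3) gives
$$L(t_1,t_2)=\int\Big\{\rho_\ell(t_1)\rho_\ell(t_2)+\int_0^{t_1}\!\!\int_0^{t_2}\Pi(u_1+u_2)\,\rho_\ell(t_1-u_1)\rho_\ell(t_2-u_2)\,du_2\,du_1\Big\}\gamma_N(d\ell). \tag{6}$$
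For $\ell=0$ and $t_1=t_2=t$, the braces equal $1+\int(1-e^{-xt})^2\nu(dx)$. This increases to $1+|\nu|=\dot\omega(0+)$, where $|\nu|$ is the total mass.

**Late times.** As $\lambda\downarrow0$, equation (1) gives $\mathrm{df}(\kappa)\to\min(d,N,U)$. Suppose $p:=\min(d,N)/U<1$. Then $\omega(0+)=0$, and $\rho_\ell(\infty)=0$ for $\ell>0$. Dominated convergence in (6), together with $L^{\rm tr}(\infty)=\lim_{\lambda\downarrow0}\lambda T$, gives
$$|\nu|=\frac p{1-p},\qquad L(\infty)=\frac{\gamma_N(\{0\})}{1-p},\qquad L^{\rm tr}(\infty)=(1-p)\,\gamma_N(\{0\}). \tag{7}$$
For pure noise, $\gamma_N=\sigma^2\delta_0$. For $\mu=d\delta_1$ and $\gamma=\delta_1+\sigma^2\delta_0$, letting $\omega\downarrow0$ in Step 1 gives $\gamma_N(\{0\})=\sigma^2+(1-N/d)_+$.

**Regularity.** By the inverse function theorem applied to (1), $1/\kappa$ is analytic in $1/\lambda$ near zero. It depends smoothly on $(N,U)$. It also depends continuously on the measure $s\,\mu(ds)$, under weak convergence with bounded supports.

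The inverse transforms above are contour integrals over large circles. They therefore inherit these properties, locally uniformly in time, and derivatives in $(N,U)$ commute with Laplace inversion.

## B Proofs

The following derivatives point toward *smaller* runs:
$$\partial_N=-N\frac\partial{\partial N},\qquad\partial_U=-U\frac\partial{\partial U},\qquad\partial=\partial_N+\partial_U .$$
Differentiating (1) at fixed $\lambda$ gives $\partial_N\kappa=\lambda A\dot\kappa$ and $\partial_U\kappa=\lambda B\dot\kappa$. Put $C=B(1+B)=b/(1-b)^2$. Then
$$\partial_NB=\lambda A\dot B,\qquad\partial_UB=C+\lambda B\dot B=B\dot\omega,\qquad\partial B=C+\lambda(A+B)\dot B=C\,\frac{\lambda\dot\kappa}\kappa. \tag{8}$$
The last equality uses $\lambda\dot\kappa/\kappa=1+\lambda\dot a/P+\lambda\dot b/Q$.

### B.1 Proof of Theorem 4.1

We first prove three lemmas about $\Pi$. The first settles the case of pure noise.

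**Lemma B.1.** *If $q\le1$, then $\int_0^{t_1}\int_0^{t_2}\partial\Pi(u_1+u_2)\,du_2\,du_1\ge0$ for all $t_1,t_2\ge0$.*

*Proof.* By continuity in $N$, we may assume $q<1$ and $d\ne N$. Let $F(t)=\int_0^t\partial\check B$. The integral in the lemma equals $F(t_1)+F(t_2)-F(t_1+t_2)$, so it suffices to show that $F(t)/t$ is nonincreasing.

The Laplace transform of $F(t)/t$ is
$$\Phi(\lambda)=\int_\lambda^\infty\partial B(z)\,\frac{dz}z .$$
We will show that $\operatorname{Im}\Phi\le0$ on $\mathbb C_+$. By (8), $\Phi\ge0$ on $(0,\infty)$. So $\Phi$ will be Stieltjes, and $F(t)/t$ a positive mixture of exponentials.

*Two formulas.* By (8) and the identity $A=B/(q-(1-q)B)$,
$$\Phi=\int_{\kappa(\lambda)}^\infty C\,\frac{d\kappa}\kappa, \tag{9}$$
$$\Phi=\int_\lambda^\infty C\,\frac{d\lambda}\lambda-\Omega,\qquad\Omega=B^2\int_0^1v\Big(1+\frac1{q-(1-q)vB}\Big)dv. \tag{10}$$
In (9), $C$ is a function of $\kappa$ through $b=\mathrm{df}(\kappa)/U$. Since $\operatorname{Im}b<0$ and $\operatorname{Im}B<0$ for $\kappa\in\mathbb C_+$, both formulas continue analytically to $\lambda\in\mathbb C_+$. We take the integrals to infinity along outward rays.

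*A bound on $b$.* For $\lambda\in\mathbb C_+$, let $\vartheta,\varphi,\chi\in(0,\pi)$ be the arguments of $\kappa,P,Q$. By (1) and continuity from the positive axis,
$$\vartheta+\varphi+\chi=\arg\lambda<\pi. \tag{11}$$
Each $s/(s+\kappa)$ has argument in $(-\vartheta,0)$, and hence so does $a$. By (11), $PQ/a\in\mathbb C_+$. Since $PQ/a=a^{-1}-(1+q)+qa$ and $\operatorname{Im}a<0$, this says that $q|a|^2<1$. Thus $|b|<1$, and
$$\operatorname{Im}C=\frac{(1-|b|^2)\operatorname{Im}b}{|1-b|^4}<0. \tag{12}$$
In particular, (10) gives $\operatorname{Im}\Phi\le-\operatorname{Im}\Omega$ on $\mathbb C_+$.

*Claim 1: if $\operatorname{Re}\kappa\ge0$, then $\operatorname{Im}\Phi\le0$.*

The function $1/b$ is a CBF of $\kappa$, so
$$\frac{d\log(1/b)}{d\log\kappa}=\int_0^\infty\frac{\eta(x)\,dx}{x^2/\kappa+2x+\kappa},\qquad\eta\ge0 .$$
This has nonnegative real part when $\operatorname{Re}\kappa\ge0$. Hence $|b|$ does not increase along the ray in (9), and (12) holds on that whole ray. This proves the claim.

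*Claim 2: if $\operatorname{Re}\kappa<0$ and $\partial B$ is real and nonpositive, then $\operatorname{Im}\Phi\le0$.*

Put
$$h=\frac1N\int\frac{s\kappa}{(s+\kappa)^2}\,\mu(ds),\qquad M=\frac{Q+qP}P=2q+\frac{1-q}P .$$
Then $d\log\lambda/d\log\kappa=1+h/P+qh/Q$. By (8),
$$B=\partial B\cdot(Q+hM).$$
We show that $\operatorname{Re}(Q+hM)>0$.

Since $\vartheta>\pi/2$, we have $\varphi<\pi/2$. Thus $\operatorname{Re}M>0$ and $-\varphi\le\arg M\le0$.

The integrand of $h$ has argument in $(-\vartheta,\vartheta)$ and modulus $-\operatorname{Im}\frac s{s+\kappa}/\sin\vartheta$. These moduli integrate against $\mu/N$ to $\operatorname{Im}P/\sin\vartheta$. After multiplication by $M$, each term has argument of absolute value at most $\vartheta-\arg M<\pi$. Therefore
$$\operatorname{Re}(hM)\ge\operatorname{Im}P\,\big(\operatorname{Re}M\cot\vartheta+\operatorname{Im}M\big)\ge\operatorname{Im}P\,\big(\operatorname{Im}M-\operatorname{Re}M\cot(\varphi+\chi)\big),$$
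where the second step uses (11).

Write $P=p_1+ip_2$ and $Q=q_1+iqp_2$, and put $m=q_1+qp_1>0$. Then
$$\cot(\varphi+\chi)=\frac{p_1q_1-qp_2^2}{mp_2},\qquad\operatorname{Re}M=\frac{mp_1+2qp_2^2}{|P|^2},\qquad\operatorname{Im}M=-\frac{(q_1-qp_1)p_2}{|P|^2}.$$
Substituting and expanding,
$$\operatorname{Re}(Q+hM)\ge q_1-\frac{(q_1-qp_1)p_2^2}{|P|^2}-\frac{(mp_1+2qp_2^2)(p_1q_1-qp_2^2)}{m|P|^2}=\frac{2q^2p_2^2}m>0 .$$

It follows that $\operatorname{Re}B\le0$, so $\arg B=-\beta_0$ with $\pi/2\le\beta_0<\pi$. The number $q-(1-q)vB$ has argument in $[0,\pi-\beta_0]$. Hence $\Omega$ has argument in $[-\pi-\beta_0,-2\beta_0]\subset(-2\pi,-\pi]$. Thus $\operatorname{Im}\Omega\ge0$, which proves the claim.

*Maximum principle.* Fix a sector $0\le\arg\lambda\le\alpha_0<\pi$. The harmonic function $\operatorname{Im}\Phi$ vanishes on the positive axis and at infinity. Its upper limit as $\lambda\to0$ in the sector is nonpositive:

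- If $d>N$, then $\kappa\to\kappa(0+)>0$, and Claim 1 applies.
- If $d<N$, then $B\to d/(U-d)<q/(1-q)$, so $\operatorname{Im}\Omega\to0$.

Suppose $\operatorname{Im}\Phi$ is positive somewhere in the sector. Then it attains a positive maximum on the ray $\arg\lambda=\alpha_0$. At that point its radial derivative is zero and its angular derivative is nonnegative. So $\lambda\dot\Phi=-\partial B$ is real and nonnegative there. One of the two claims now gives $\operatorname{Im}\Phi\le0$ at that point, a contradiction. ∎

**Lemma B.2.** *If $q\le2/3$, then $\partial_U\Pi(t)\ge0$.*

*Proof.* Let $E=\check B*\check B$. By (8), $\partial_U\check B=\check B+E-\frac12(tE)'$, so $\partial_U\Pi=\Pi+\frac t2E''$. Explicitly,
$$E(t)=\iint xx'\,\frac{e^{-x't}-e^{-xt}}{x-x'}\,\nu(dx)\nu(dx').$$
With $v=xt$, $v'=x't$ and $\psi(v)=v^2e^{-v}$, we obtain
$$t^2\,\partial_U\Pi=\int\psi(v)\,\nu(dx)-\frac12\iint vv'\,\frac{\psi(v)-\psi(v')}{v-v'}\,\nu(dx)\nu(dx').$$

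We claim that the last integrand is at most $\frac12(\psi(v)+\psi(v'))$. By symmetry and continuity, only the case $v>v'$ and $\psi(v)>\psi(v')$ needs proof. The logarithmic mean lies between the geometric and arithmetic means, so
$$\frac{2(\psi(v)-\psi(v'))}{\psi(v)+\psi(v')}\le\log\frac{\psi(v)}{\psi(v')}=2\log\frac v{v'}-(v-v')\le(v-v')\Big(\frac2{\sqrt{vv'}}-1\Big).$$
The claim follows from $2\sqrt{vv'}-vv'\le1$.

Hence $\partial_U\Pi\ge(1-|\nu|/2)\Pi$. By (7), $|\nu|\le q/(1-q)\le2$. ∎

**Lemma B.3.** *If $q\le1/2$, then $t\,\partial_N\Pi(t)\ge-\check A(t)$.*

*Proof.* Let $X=\check A*(t\check B)$, which has transform $-A\dot B$. By (8), $\partial_N\Pi=X''$. We have
$$X(t)=t^2\int_0^1v\,\check B(vt)\,\check A((1-v)t)\,dv,$$
so $X$ is a positive mixture of functions $t^2e^{-xt}$. Since $(t^2e^{-xt})''=((xt-2)^2-2)e^{-xt}$, it follows that $X''\ge-2X/t^2$.

It remains to show that $t\check A-2X\ge0$. The transform of this function is
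$$-\dot A+2A\dot B=-\dot a\Big(\frac1{(1-a)^2}-\frac{2qa}{(1-a)(1-qa)^2}\Big)=-\dot a\sum_{i\ge0}\Big(i+1-2\sum_{j=1}^ijq^j\Big)a^i .$$
The coefficients are positive because $jq^j\le\frac12$. Both $a$ and $-\dot a$ are completely monotone, so the whole transform is too. ∎

**Sufficiency.** We can move from $(N,U)$ to $(N',U')$ by first scaling at a fixed ratio and then increasing $U$. Along this path $q\le\frac12$. It suffices to show that $\partial_UL\ge0$ and $\partial L\ge0$ in this range.

*More data.* The measure $\gamma_N$ does not depend on $U$. By (8), $\partial_UR_\ell=\ell T_\ell^2B\dot\omega$ is completely monotone, so $\partial_U\rho_\ell\ge0$. Formula (6) and Lemma B.2 give $\partial_UL\ge0$.

*Fixed ratio.* Put $\beta=\partial\omega/\omega=Q\,\partial B$ and $Z=Q(A+B)\dot\omega$. From (8), $Q\dot\omega=1+\lambda Q\dot B$ and $Q=1-q+qP$, we get
$$Z=A+\beta=\big((1-q)A+2qa\big)\dot\omega .$$
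Thus $Z$ is completely monotone whenever $q\le1$.

By (2), $\omega T$ depends on the size only through $\kappa$. Hence
$$\partial(\omega T)=\lambda(A+B)\frac{d(\omega T)}{d\lambda}=\omega Z\int\ell T_\ell^2\,\gamma_N(d\ell),$$
and so $\partial T=\int(\ell ZT_\ell^2-\beta T_\ell)\,\gamma_N(d\ell)$. Also $\partial(1/Q)=\beta/Q$. Differentiating (3),
$$Q_1Q_2\,\partial\hat L=\int\Big(-\ell[ZT_\ell^2]+[\beta T_\ell]-(\beta_1+\beta_2)[T_\ell]\Big)\gamma_N(d\ell).$$
Direct expansion gives the identities
$$-[ZT_\ell^2]=T_{\ell,1}T_{\ell,2}\big(-[Z]+[\omega](Z_1T_{\ell,1}+Z_2T_{\ell,2})\big),$$
$$[\beta T_\ell]-(\beta_1+\beta_2)[T_\ell]=T_{\ell,1}T_{\ell,2}\big([\partial\omega]+\ell[\beta]\big).$$
Since $Z-\beta=A$, we arrive at
$$\partial\hat L=\int R_{\ell,1}R_{\ell,2}\Big\{[\partial\omega]-\ell[A]+\ell[\omega](Z_1T_{\ell,1}+Z_2T_{\ell,2})\Big\}\gamma_N(d\ell). \tag{13}$$

The last term in braces is the transform of a positive measure, and we drop it. The first two terms are the transforms of $\partial\Pi(u_1+u_2)$ and $\ell\check A(u_1+u_2)$. Write
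$$u=u_1+u_2,\qquad W=\rho_\ell(t_1-u_1)\rho_\ell(t_2-u_2),\qquad W_0=\rho_\ell(t_1)\rho_\ell(t_2).$$
Then
$$\partial L(t_1,t_2)\ge\int\!\int_0^{t_1}\!\!\int_0^{t_2}\big(\partial\Pi(u)+\ell\check A(u)\big)W\,du_2\,du_1\,\gamma_N(d\ell).$$

By (5), $0\le W-W_0\le\ell uW$. By Lemmas B.2 and B.3, $u\,\partial\Pi(u)\ge-\check A(u)$. Together these give $\partial\Pi(u)(W-W_0)\ge-\ell\check A(u)W$, so the integrand is at least $W_0\,\partial\Pi(u)$. The factor $W_0$ does not depend on $(u_1,u_2)$, and Lemma B.1 yields $\partial L\ge0$.

**Necessity.** Suppose $N'<N$. Take $\mu=d\delta_1$ and $\gamma=\delta_1$, with $N'<d<N$. By (7), $L_{N,U}(\infty)=0$. By (6), $L_{N',U'}(t)\ge\gamma_{N'}(\{0\})=1-N'/d>0$ for all $t$.

Suppose instead that $N'/U'>q$. Take pure noise with $\sigma=1$, and choose $d<\min(N',U')$ with $d/U'>q$. By (7),
$$L_{N',U'}(\infty)=\frac1{1-d/U'}>\frac1{1-q}\ge L_{N,U}(\infty).$$
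In both cases the comparison fails for large $t$. ∎

### B.2 Proof of Theorem 4.2

Let $q\le1$. The first statement follows from (6) and Lemma B.1.

For the second, set $\lambda_1=\lambda_2$ in (13). The braces are at least $\partial\dot\omega$. Moreover, $\partial\dot\omega/\lambda^2$ is the double Laplace transform, on the diagonal, of the nonnegative function in Lemma B.1. Hence $\partial\hat L(\lambda,\lambda)\ge0$.

Now let $U<N$. Take pure noise with $\sigma=1$, $\mu=d\delta_1$ and $d=cU$. The gradient-flow loss as $t\to\infty$ and the ridge loss as $\lambda\downarrow0$ both tend to $\dot\omega(0+)$. With $h$ as in Claim 2,
$$\dot\omega=\frac{d\omega/d\kappa}{d\lambda/d\kappa}=\frac{P+h}{PQ+h(Q+qP)} .$$
At both sizes, $Q\to0$ and $P\to1-U/N>0$ as $\lambda\downarrow0$.

At size $(N,U)$ we have $d>U$. So $\kappa$ and $h$ have positive limits, and $\dot\omega(0+)$ is finite. At size $(cN,cU)$ they tend to zero, and $\dot\omega(0+)=\infty$. Both comparisons therefore fail. ∎

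### B.3 Proof of Theorem 4.3

Let $G(t)=\int_0^t\check B$. We prove the chain
$$O_{N',U'}(t)\le1+G_{N',U'}(t)\le1+G_{N,U}(t)\le\sqrt{\Gamma_{N,U}(t)}. \tag{14}$$

*First inequality.* Put $H_t(x)=x\int_0^te^{-x(t-v)}\rho_\ell(v)\,dv$. By (6),
$$L(t)=\int\Big(\rho_\ell(t)^2+\int H_t^2\,d\nu\Big)\gamma_N(d\ell).$$
Fix $u\le t$ and put $z=e^{-x(t-u)}$. Since $\rho_\ell$ decreases, $H_t\le zH_u+(1-z)\rho_\ell(u)$. By convexity,
$$H_t^2\le H_u^2+(1-z)\rho_\ell(u)^2.$$
Also $\int(1-z)\,d\nu\le G(t)$. Hence $L(t)\le L(u)+G(t)\int\rho_\ell(u)^2\gamma_N(d\ell)\le(1+G(t))L(u)$.

*Second inequality.* The transform of $G$ is $B/\lambda$. By (8), the transforms of $\partial G$, $\partial_UG$ and $-\partial_NG$ are
$$C\dot\kappa/\kappa,\qquad B\dot\omega/\lambda,\qquad-A\dot B .$$
All three are completely monotone for every $q$. The first two give the inequality. The third shows that $G$ increases with $N$ at fixed $U$.

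*Third inequality.* Since $1/Q=1+B$, the first expression for $\hat L$ in (3) inverts to
$$L(t)=\int\Big(e^{-xt}+\int_0^t\check B(u)e^{-x(t-u)}du\Big)^2\tau(dx)\ge(1+G(t))^2L^{\rm tr}(t).$$

*The additional statements.* Let $U>N$. By (7), $G_{N,U}\le|\nu|\le q/(1-q)$, which gives statement 1.

For statement 2, take pure noise with $d\ge N'$. The loss increases with $t$. By (7), both ends of (14) tend to $1/(1-q)>1$.

For statement 3, take pure noise with $d<\min(N',U')$ and $d/U'>q$. Then $O_{N',U'}(t)\to1/(1-d/U')$, while $\sqrt{\Gamma_{N,U}(t)}$ tends to a limit of at most $1/(1-q)$. ∎

### B.4 Proof of Theorem 4.4

Take
$$\gamma=\delta_1+\sigma^2\delta_0,\qquad\mu=N\delta_1+\frac{N\xi}{s_0}\,\delta_{s_0},\qquad t=\frac J\xi .$$
We choose $J\ge1$ large, then $\sigma$ small, then $\xi\le1$ small, and finally $s_0$ small.

We first work in the limit $s_0\to0$, where
$$\frac{\mathrm{df}(\kappa)}N=\frac1{1+\kappa}+\frac\xi\kappa.$$
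CBFs are closed under pointwise limits, so the formulas of Appendix A remain valid, with $d=\infty$. At both sizes, $|\nu|=q/(1-q)$ and $\omega\le\lambda/(1-q)$. For $\lambda=1/u$,
$$\int e^{-xu}\nu(dx)\le\int\frac{\lambda\,\nu(dx)}{\lambda+x}=\frac1{1-q}-\frac1Q\le\frac{P(\lambda)}{(1-q)^2}. \tag{15}$$

*Property 1.* For the proxy, $\omega+\xi=\kappa^2/(1+\kappa)$. Let $\mathrm{MP}$ be the Marchenko–Pastur law with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. Its Stieltjes transform gives
$$\frac\kappa{1+\kappa}=\int\frac{\omega+\xi}{\omega+\xi+x}\,\mathrm{MP}(dx).$$
By (2), $\gamma_N$ places mass $\frac x{x+\xi}\mathrm{MP}(dx)$ at $\ell=x+\xi$. It also has an atom at zero of mass $\sigma^2+\int\frac\xi{x+\xi}\mathrm{MP}(dx)$, which lies in $[\sigma^2,2\sigma^2]$ for small $\xi$. By (5), (6) and (7),
$$L_{N,U}(u)-L_{N,U}(\infty)\ge\int\frac x{x+\xi}\,e^{-2(x+\xi)u}\,\mathrm{MP}(dx)-4\sigma^2\int e^{-xu}\nu(dx).$$

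For $u\le t$, set $\lambda=\min(1,1/u)$, so that $\xi\le J\lambda$. Restricting the first integral to $x\in[\lambda,2\lambda]$ bounds it below by $c_J\sqrt\lambda$, with $c_J>0$.

Next, $P\le\kappa/(1+\kappa)\le\sqrt{\omega+\xi}$. So the second integral is at most $C_{J,q}\sqrt\lambda$. This follows from (15) when $u\ge1$, and from the bound $|\nu|$ when $u\le1$.

For small $\sigma$, independent of $\xi$, we conclude that $L_{N,U}(u)>L_{N,U}(\infty)$ on $[0,t]$. This gives property 1.

*Property 2.* The loss is linear in $\gamma$. Its noise part is at most $\sigma^2/(1-q)$.

At $\xi=0$, the signal part tends to zero by (7). So it is below $\varepsilon\sigma^2$ at some fixed time, and by continuity this persists for small $\xi$. By statement 1 of Theorem 4.3, the signal part at the later time $t$ is below $\varepsilon\sigma^2/(1-q)$. Hence
$$L_{N,U}(t)<\frac{(1+\varepsilon)\sigma^2}{1-q}\le(1+\varepsilon)L_{N,U}(\infty)<(1+\varepsilon)\min_{u\le t}L_{N,U}(u).$$

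*Property 3.* For the target, $a<1$ implies $\kappa>\xi/c$. Thus $P(1/t)=\omega/\kappa\le c/((1-q)J)$. By (15), the noise part of the loss at time $t$ is at least
$$\sigma^2\Big(\frac1{1-q}-\frac{2c}{(1-q)^3J}\Big).$$
The noise part increases with time, so this bounds $L_{cN,cU}(u)$ from below for all $u\ge t$.

At $\xi=0$ we have $d=N<cN$, and (7) gives $L_{cN,cU}(\infty)=\sigma^2/(1-q/c)$. For a large fixed $u_1$ and small $\xi$, we have $u_1<t$, and $L_{cN,cU}(u_1)$ is as close to this value as we wish. For large $J$, this gives property 3.

All three properties follow from strict inequalities, for the losses or their noise parts, on a bounded time interval. By the regularity in Appendix A.3, they persist for small $s_0>0$. ∎

### B.5 Proof of Theorem 5.1

Condition on $S$ and $\Psi$. Up to a constant,
$$\tfrac12\|w\|^2+\Psi(w)=\tfrac12(w-w(0))^\top V(w-w(0)),\qquad V\ge I.$$
Substitute $\tilde f=V^{-1/2}f$ and $\tilde y=y-\langle w(0),f\rangle$. The problem becomes ridge regression with $\lambda=1/e$ on independent, centered, jointly Gaussian examples. The ordered eigenvalues $\tilde\ell_j$ of the covariance of $\tilde f$ satisfy $\tilde\ell_j\le\ell_j$.

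Let $\tilde\omega>0$ solve
$$1=\frac\lambda{\tilde\omega}+\frac1n\sum_j\frac{\tilde\ell_j}{\tilde\ell_j+\tilde\omega}, \tag{16}$$
and let $\tilde\gamma$ be the analogue of $\gamma_S$. Its mass $|\tilde\gamma|$ is the validation loss of $w(0)$. Steps 2 and 3 of Lemma A.1 give the conditional validation loss
$$\frac{d\tilde\omega}{d\lambda}\int\Big(\frac{\tilde\omega}{\tilde\omega+\ell}\Big)^2\tilde\gamma(d\ell)+o(1)\,|\tilde\gamma| .$$

The error is uniform when $\|\Lambda\|$ is bounded. Indeed, the loss is homogeneous in $\tilde\gamma$, and every sequence of such problems has a subsequence along which the spectrum and the normalized $\tilde\gamma$ converge.

On the exponentially unlikely event that $\|\Lambda\|$ is large, the loss is at most $2|\tilde\gamma|(1+e\|\Lambda\|)$. That event contributes $o(1)$ to the expectation, by the moment assumption and the Cauchy–Schwarz inequality.

The integral above increases with $\lambda$, and $1\le d\tilde\omega/d\lambda\le\tilde\omega/\lambda$. So the leading term at $e$ is at most $\tilde\omega(\lambda)/\lambda$ times the leading term at $e'$, where $\lambda=1/e$.

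By (16), $\tilde\omega$ increases with each $\tilde\ell_j$. By (8), $\partial\omega\ge0$ and $\partial_U\omega\ge0$. Therefore, almost surely,
$$\frac{\tilde\omega}\lambda\le\frac{\omega_{N',U'}}\lambda+o(1)\le\frac{\omega_{N,U}}\lambda+o(1).$$
Finally, Lemma A.1 gives $\omega_{N,U}/\lambda=1/Q=\sqrt{\Gamma^{\rm ridge}(e)}$. Taking expectations completes the proof. ∎
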